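# Anytime many-armed trees: the minimax regret, and a first play urgency that attains it

Claude

*Autonomous unpublished manuscript*

**Abstract:**

This paper determines the minimax cumulative regret of search in one- and two-player trees where every node is a bandit with infinitely many arms. At every fixed depth $d$, the power of the number $N$ of simulations and the power of $\log N$ are both found exactly. Two kinds of trees appear. If the proportion of $x$-optimal moves at most doubles when $x$ doubles, up to a constant, the regret is $\sqrt{N(\log N)^d}$. If this proportion is only known to be at least of order $x$, the regret is $N^{(d+1)/(d+2)}$. These rates, and those of a two-parameter family containing them, are attained up to a power of $\log\log N$ by one local rule: a move is dropped when its optimistic score falls below the pooled score of its parent. The resulting algorithm, termed PFPU, is anytime, has no widening schedule, and stores a single path of the tree.

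## 1 Introduction

In a many-armed bandit, there are more arms than the player has time to try. Teytaud, Gelly & Sebag (2007) asked for anytime algorithms in this regime. Their first motivation was the deep nodes of the UCT tree in computer Go, which have many moves and an unpredictable number of visits. They examined three devices:

- **FAILURE** stays with an arm until it disappoints, and then takes a new one.
- **First play urgency** (FPU), due to Wang & Gelly (2007), gives every untried arm a fixed score.
- **MUCBT** compares an arm with the pooled statistics of other arms.

Their theorems concern a single node. The question behind them is what can be achieved when *every* node of a tree is a many-armed bandit. The arms of a node are then learners themselves. Their rewards are biased, downwards for a Max child and upwards for a Min child. Moreover, the right number of moves to try differs from node to node and is unknown.

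As a first contribution, this paper shows that the three devices together solve the problem. The urgency of an untried move is set to the pooled mean reward of the node plus a decreasing bonus. The current move is dropped for good when its optimistic score is below this urgency. The rule is self-regulating: exploration lowers the pooled mean, which lowers the urgency, which ends exploration.

The second contribution is a matching lower bound. It holds for all algorithms, including those that know $N$ and have unlimited memory, and it identifies what each additional level costs.

Section 2 gives the setting and earlier work. Section 3 proves the two bounds, and Section 4 adds random transitions. Two probabilistic lemmas are proved in the appendix.

## 2 State of the art

This section fixes the notation, then reviews results for one node and for several levels.

### 2.1 Many-armed trees

A node of height $0$ is a leaf. It returns i.i.d. rewards in $[0,1]$, and its value $V$ is their mean. Each height $k=1,\dots,d$ belongs to Max or to Min, in any known order.

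A node $z$ of height $k$ has a *reservoir*, that is, a probability law on nodes of height $k-1$. Its value $V(z)$ is the essential supremum (Max) or infimum (Min) of $V(y)$ for $y$ drawn from the reservoir. The *gap* of the move from $z$ to $y$ is $\Delta=|V(z)-V(y)|$, and $F_z(x)=P(\Delta\le x)$.

A simulation starts at the root, of height $d$ and value $V$. At each node, the algorithm follows a child drawn earlier or draws a new independent one. Simulation $t$ ends at a leaf of mean $\mu_t$ and yields a reward $r_t$. Only the rewards are observed.

The *regret* $R_N$ is the sum of the gaps of all moves made in the first $N$ simulations. With one maximizing player, $R_N=NV-\sum_{t\le N}\mu_t$ is the usual regret. With two players it counts the mistakes of both, and $|NV-\sum_{t\le N}\mu_t|\le R_N$.

Let $\beta,\kappa\ge0$ and $C\ge1$. A tree is *$(\beta,\kappa,C)$-regular* if every internal node satisfies

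$$F_z(x')\le C\,x^{-\kappa}\,(x'/x)^{\beta}\,F_z(x)\qquad\text{for }0<x\le x'\le1.\tag{1}$$

For $\kappa=0$ this is a doubling condition. The main examples are:

- Gaps uniform on $[0,\epsilon_z]$, with $\epsilon_z$ arbitrary and unknown, satisfy (1) with $(\beta,\kappa)=(1,0)$. This covers the easy and difficult settings of Teytaud *et al.*
- Tails $F_z(x)\asymp x^\beta$ satisfy (1) with $\kappa=0$.
- The one-sided condition $F_z(x)\ge x^\kappa/C$ is (1) with $\beta=0$. The case $\kappa=1$ is the hypothesis of Theorem 2 of Teytaud *et al.*

### 2.2 Denumerable-armed bandits

For Bernoulli arms with means uniform on $[0,1]$, Berry *et al.* (1997) obtained regret of order $\sqrt N$, and Bonald & Proutière (2013) attained the optimal constant. Teytaud *et al.* (2007) gave an anytime $O(\sqrt N)$ strategy, and regret $\tilde O(N^{3/4})$ under their one-sided condition. For tails $F(x)\asymp x^\beta$, Wang, Audibert & Munos (2008) obtained the exponent $\max(\frac12,\frac\beta{\beta+1})$ with logarithmic losses; see also Bayati *et al.* (2020).

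The closest ancestor of the rule below is the empirical CBT of Chan & Hu (2018). It derives a target from the accumulated loss, measured from a known best reward, and is analyzed in an idealized version. Inside a tree, the value of a node is unknown. Bandits with finitely many arms and constant memory were studied by Liau *et al.* (2018).

### 2.3 Tree search

The original analysis of UCT (Kocsis & Szepesvári (2006)) assumes a concentration property that is not justified in general. Shah *et al.* (2019) gave a rigorous analysis for finitely many moves, using polynomial bonuses.

Infinitely many moves are usually handled by progressive widening (Coulom (2007)). The closest result is that of Auger *et al.* (2013), who prove convergence under a one-sided condition and allow arbitrary random transitions. Mao *et al.* (2020) use a metric on the moves instead, as does Dam (2026). In the analyses of Auger *et al.* and Mao *et al.*, the convergence exponent deteriorates at each level, and there is no matching lower bound.

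Evaluating moves at increasing precision is standard in pure exploration (Cazenave (2015); Grill *et al.* (2016); Li *et al.* (2018)). Such guarantees do not yield the regret bounds below: even with accuracy $n^{-1/2}$ after $n$ simulations, exploring and then committing gives only $N^{2/3}$.

Finally, Go programs such as Leela Zero and KataGo (Wu (2019)) base the urgency on the value of the parent. To our knowledge, no regret bound was known for a rule of that kind.

## 3 Any-time many-armed trees

Define exponents by $a_0=2$, $\lambda_0=0$ and

$$a_k=\max(a_{k-1},\beta+1)+\kappa,\qquad \lambda_k=\lambda_{k-1}+\mathbf 1\{a_{k-1}=\beta+1\}.$$

With $L(N)=\log_2(2N)$, let

$$\mathcal R_d(N)=N\left(\frac{L(N)^{\lambda_d}}{N}\right)^{1/a_d}.\tag{2}$$

Theorems 1 and 2 show that this is the minimax regret, up to a power of $\log\log N$.

| Reservoirs | Order of $\mathcal R_d(N)$ |
|---|---|
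| $\kappa=0,\ \beta<1$ | $\sqrt N$ |
| $\kappa=0,\ \beta=1$ | $\sqrt{N(\log N)^d}$ |
| $\kappa=0,\ \beta>1$ | $N^{\beta/(\beta+1)}(\log N)^{(d-1)/(\beta+1)}$ |
| $\kappa>0,\ \beta=0$ | $N^{(1+\kappa d)/(2+\kappa d)}$ |

Table 1: Minimax regret at depth $d$.

Throughout, $K$ denotes a constant depending only on $(d,\beta,\kappa,C)$, which may change from line to line. The $L^p$ norm is written $\|\cdot\|_p$.

### 3.1 The pooled first play urgency

The algorithm has parameters $\beta,\kappa$ and a tuning constant $c>0$. Let

$$w(T)=\big(\log_2 (2L(T))\big)^c,\qquad B_k(T)=L(T)^{\lambda_k}w(T)^k,\qquad \Phi_k(T)=T\left(\frac{B_k(T)}{T}\right)^{1/a_k}.$$

A node of height $k\ge1$ with a budget of $T$ simulations uses a *bonus* $b$ and a *credit* $\phi$:

$$b(n)=\left(\frac{w(T)B_{k-1}(T)}{n}\right)^{1/a_{k-1}},\qquad \phi(t)=\Phi_k(T)\left(\frac{2^{\lfloor\log_2t\rfloor}}{T}\right)^{1/4}.$$

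> **PFPU.** Call Search(root, $T$) for $T=1,2,4,\dots$
>
> **Search$(z,T)$.** If $z$ is a leaf, sample it $T$ times. Otherwise do the following, stopping as soon as $T$ simulations have been made, even inside a subcall.
>
> 1. Set $t=0$, $S=0$, $n=1$, and draw a child $y$.
> 2. Call Search$(y,n)$. Let $s$ be the sum of its rewards $r$ if $z$ is a Max node, and the sum of the $1-r$ if $z$ is a Min node.
> 3. Set $t\leftarrow t+n$ and $S\leftarrow S+s$.
> 4. If $\ \dfrac sn+b(n)\ \ge\ \dfrac{S+\phi(t)}{t}$, keep $y$ and double $n$. Otherwise drop $y$, draw a new child $y$, and set $n=1$.
> 5. Return to step 2.

Table 2: The PFPU algorithm. The right side of the test is the urgency of an untried move.

PFPU stores $O(d)$ numbers and nodes, and makes $O(d)$ operations per simulation.

**Theorem 1: upper bound.** *There is $c_0=c_0(d,\beta,\kappa,C)$ such that, for $c\ge c_0$, on every $(\beta,\kappa,C)$-regular tree and for all $N\ge1$ and $p\ge2$, PFPU satisfies*

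$$\|R_N\|_p+\Big\|\sum_{t\le N}r_t-NV\Big\|_p\ \le\ p^K\,\mathcal R_d(N)\,w(N)^{d/a_d}.$$

*In particular, $\mathbb E R_N\le\mathcal R_d(N)(\log\log N)^{O(1)}$ as $N\to\infty$.*

**Proof:** No constant $K$ below depends on $c$. Call a random variable $W\ge0$ *tame* if $\|W\|_p\le p^K$ for all $p\ge2$. Lemma 1 in the appendix collects the properties of tame variables that we use.

Define the *loss* of a call Search$(z,T)$ at height $k$ by

$$X=(\text{sum of the gaps of the moves made at or below }z)+\max_{t\le T}\Big|\sum_{i\le t}(r_i-\mu_i)\Big|.$$

Then $|\sum_{i\le T}r_i-TV(z)|\le X\le(k+1)T$. We show by induction on $k$ that

$$X/\Phi_k(T)\ \text{ is tame, uniformly in }z\text{ and }T.\tag{3}$$

The theorem follows by Minkowski's inequality. Indeed, the first $N$ simulations belong to root calls with $T\le N$, and the sum of their $\Phi_d(T)$ is at most $4\Phi_d(N)$.

For $k=0$, (3) follows from the inequalities of Doob and Hoeffding. For $T=1$ it is trivial. Let $k\ge1$ and $T=2^J\ge2$. By the symmetry $r\mapsto1-r$, assume that $z$ is a Max node. Write $a=a_k$, $a'=a_{k-1}$, $L=L(T)$, $w=w(T)$, $B=B_k(T)$, $B'=B_{k-1}(T)$, and

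$$\psi(n)=n(B'/n)^{1/a'},\qquad \omega=w^{1/a'},\qquad\text{so that }\ nb(n)=\omega\psi(n).$$

Since $\omega\ge2^{c/a'}$, we can make $\omega$ exceed any given constant by increasing $c_0$.

A *run* is a call Search$(y,n)$ made by $z$. For the analysis, let the last run finish. A run that starts at time $t$ has length $n\le t+1\le T$, because its child has already received $n-1$ simulations. By induction, its loss $x$ divided by $\psi(n)$ is tame, conditionally on the past and on $y$.

Let $\Gamma$ and $Z$ be the running sums of $n\Delta$ and of $x$ over completed runs, where $\Delta$ is the gap of the child. Then $X$ is at most the final value of $\Gamma+Z$.

For a test made at time $t$, define the *tolerance* $\theta=V(z)-(S+\phi(t))/t$. Since $|s-nV(y)|\le x$ for each run,

$$|t\theta-(\Gamma-\phi(t))|\le Z,\tag{4}$$

and the run being tested satisfies

$$\text{kept}\ \Rightarrow\ \Delta\le\theta+b(n)+x/n,\qquad\text{dropped}\ \Rightarrow\ \Delta>\theta+b(n)-x/n.\tag{5}$$

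For $0\le j<J$, *window $j$* consists of the tests made and the runs started at times $t\in[2^j,2^{j+1})$. These runs have total length at most $3\cdot2^j$, and the credit has a constant value $\phi_j$. Let $\Gamma_j,Z_j$ be the values of $\Gamma,Z$ after the runs of window $j$. Let $\Gamma_{-1}\le1$ be the value of $\Gamma$ after the very first run. Put

$$\epsilon_j=(B/2^j)^{1/a},\qquad\nu_j=2^j\epsilon_j.$$

We prove that there are uniformly tame variables $W_j$ such that

$$Z_j\le\frac K\omega\Big(\Gamma_j+\phi_j+\sum_{i=0}^{j}Z_i\Big)+W_j\nu_j,\tag{6}$$

$$\Gamma_j\le\phi_j+K\big[(\Gamma_{j-1}-\phi_j)^++Z_j+W_j\nu_j\big].\tag{7}$$

If $\epsilon_j\ge1$, both are trivial because $\Gamma_j+Z_j\le K2^j\le K\nu_j$. In Steps 1 to 3, assume $\epsilon_j<1$. Then $\psi(2^{j+1})\le2\nu_j$, since $B'\le B$ and $a'\le a$.

**Step 1: the errors of the children are small.**
Let $\Psi_j$ be the sum of $\psi(n)$ over all runs up to window $j$. The length and the window of a run are known before it starts. Lemma 1(ii), with weights $\psi(n)/\psi(2^{j+1})$, therefore gives

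$$Z_j\le K\Psi_j+W_j\nu_j$$

for a tame $W_j$.

All the children involved, except the last, were dropped in a window $i\le j$. By (4) and (5), the final run of a child dropped in window $i$ satisfies

$$\omega\psi(n)<n\Delta+x-n\theta\le n\Delta+x+n\,2^{-i}(\phi_i+Z_i).$$

The runs tested in window $i$ have total length at most $2^{i+1}$. Also, the sum of $\psi$ over the runs of one child is at most four times its last term. Hence

$$\Psi_j\le\frac4\omega\Big(\Gamma_j+Z_j+2\sum_{i=0}^j(\phi_i+Z_i)\Big)+4\psi(2^{j+1}).$$

Since $\sum_{i\le j}\phi_i\le7\phi_j$, this proves (6), after enlarging $W_j$.

**Step 2: a safe child is cheap to find.**
Generate in advance the i.i.d. sequence of children, each with $L$ independent runs of lengths $1,2,\dots,T$. Call a child *safe* if $\Delta\le\epsilon_j$ and each of its runs has $x\le nb(n)$. By (5), a safe child passes every test with $\theta\ge\epsilon_j$.

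Take $p=\log_2(2L)\ge2$. For $c_0$ large, $\omega=p^{c/a'}\ge2p^K$, so Markov's inequality gives

$$P\big(x>\omega\psi(n)\mid y\big)\le2^{-p}=\frac1{2L}.$$

Thus a child is safe with probability at least $F_z(\epsilon_j)/2$.

Call a run *short* if $\Delta\le4b(n)$. Define

$$\xi=(\epsilon_j/\Delta)^{a'-1}\,\mathbf 1\{\Delta>\epsilon_j\}\in[0,1],\qquad u=\epsilon_j^{\,a'-a}L^{\lambda_k-\lambda_{k-1}}\ge1.$$

The short runs of a child with $\Delta>\epsilon_j$ have $n\le4^{a'}wB'\Delta^{-a'}$. Together they add to $\Gamma$ at most

$$2\cdot4^{a'}wB'\Delta^{1-a'}=2\cdot4^{a'}\,\nu_j\,\xi/u.\tag{8}$$

Splitting the gaps into dyadic intervals and using (1),

$$\frac{\mathbb E\xi}{F_z(\epsilon_j)}\le C\epsilon_j^{-\kappa}\sum_{0\le l<\log_2(1/\epsilon_j)}2^{-l(a'-1)}2^{(l+1)\beta}\le Ku.$$

Indeed, the sum is at most $K$, $KL$ or $K\epsilon_j^{a'-1-\beta}$, according as $a'-1$ is greater than, equal to, or less than $\beta$.

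For an integer $q\ge1$, let $v_q$ be the first run of window $j$ at whose end $\Gamma>\phi_j+q\nu_j$. Let $I_q$ be the index of its child, or $I_q=T$ if there is no such run. This is a stopping time for the sequence of children with their runs. Let $U_q$ be the sum of $\xi$ over the children after $I_q$, up to the next safe one.

By Lemma 1(iii), $U_q/u$ is tame uniformly in $q$. By Lemma 1(i), $W'=\sup_qU_q/(u\sqrt q)$ is tame. Enlarging $W_j$ so that $W_j\ge W'^2$, we obtain

$$U_q/u\le q+W_j\quad\text{simultaneously for all }q.\tag{9}$$

**Step 3: the credit is not much overdrawn.**
Take $q=\lceil Z_j/\nu_j\rceil+2$, so that $q\nu_j\le Z_j+3\nu_j$. If $v_q$ does not exist, (7) holds. Otherwise, by (4), every test of window $j$ after $v_q$ has

$$\theta\ge(q\nu_j-Z_j)/2^{j+1}\ge\epsilon_j.$$

The first safe child after $I_q$ is therefore not dropped in this window.

Consider the runs of the window from $v_q$ on. The short runs with $\Delta\le\epsilon_j$ add at most $3\nu_j$ to $\Gamma$. By (8) and (9), the other short runs add at most

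$$K\nu_j(1+U_q)/u\le K\nu_j(1+q+W_j).$$

A run that is not short has $n\ge2$, because $b(1)\ge1$. It follows a successful test of a run of length $n/2$, whose loss we denote by $x^-$. Since $b(n/2)\le2b(n)<\Delta/2$, (5) gives

$$n\Delta\le2n\theta+4x^-.$$

Let $\Theta=(\Gamma-\phi_j)^++Z_j$. By (4), $\theta\le2^{-j}\Theta$. Such a run thus replaces $\Theta$ by at most $(1+2n2^{-j})\Theta+4x^-$. The product of these factors over the window is at most $e^6$, and the $x^-$ sum to at most $Z_j$.

Just before $v_q$, we have $\Theta\le(\Gamma_{j-1}-\phi_j)^++q\nu_j+Z_j$. Hence

$$\Gamma_j-\phi_j\le e^6\big[(\Gamma_{j-1}-\phi_j)^++5Z_j+K\nu_j(1+q+W_j)\big].$$

This proves (7), after enlarging $W_j$.

**Step 4: the feedback is stable.**
The variable $W=\max_jW_j(2^j/T)^{1/8}$ is tame by Lemma 1(i). Since $a\ge2$, we have $\nu_j/\phi_j\le(2^j/T)^{1/4}$. Therefore

$$W_j\nu_j\le\delta_j\phi_j,\qquad\text{where }\delta_j=W(2^j/T)^{1/8}\text{ is nondecreasing in }j.$$

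Let $\gamma_j=\max_{0\le i\le j}\Gamma_i/\phi_i$ and $\eta_j=\max_{0\le i\le j}Z_i/\phi_i$. Set $\gamma_{-1}=0$, absorbing $\Gamma_{-1}\le\nu_0$ into $W_0\nu_0$. For $\omega$ large, (6) gives

$$\eta_j\le\frac K\omega(1+\gamma_j)+2\delta_j.\tag{10}$$

Insert this in (7) and use $\phi_{j-1}=2^{-1/4}\phi_j$. For $\omega$ large,

$$\gamma_j\le1.1+K\big(2^{-1/4}\gamma_{j-1}-1\big)^++K\delta_j.$$

As long as $K\delta_j\le0.05$, induction on $j$ gives $\gamma_j\le1.15<2^{1/4}$. This condition holds except in at most $8\log_2(1+20KW)$ final windows. In each of those, $\gamma_j+1+W$ is multiplied by at most a constant.

Consequently $\gamma_{J-1}\le K(1+W)^K$, and by (10) the same holds for $\eta_{J-1}$. Since $X\le(\gamma_{J-1}+\eta_{J-1})\Phi_k(T)$, this proves (3). □

### 3.2 The price of each level

**Theorem 2: lower bound.** *Let $C\ge2\cdot8^\beta$, and fix any order of the players. For every $N\ge K$, there are two $(\beta,\kappa,C)$-regular trees with Bernoulli leaves such that every algorithm has $\mathbb E R_N\ge\mathcal R_d(N)/K$ on at least one of them.*

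**Proof:** The value of a node is written with $m$ digits, and a child with gap of order $2^{-j}$ inherits only the first $j-1$ of them. To learn a late digit, an algorithm must find one of the rare children that carry it. It pays for the other children at every coarser scale, and this happens again at every level.

**Step 1: the trees.**
Fix $m\ge1$. A node of height $k$ has a label $\sigma\in\mathbb R^m$ with $\|\sigma\|_1\le4^{-k}/2$. Put

$$v(\sigma)=\tfrac12+\sum_{j=1}^m\sigma_j2^{-j}\in[\tfrac14,\tfrac34].$$

A leaf is Bernoulli with mean $v(\sigma)$. For $k\ge1$, each child has a hidden random type $j\in\{1,\dots,m+1\}$, and its label is

$$\sigma^{(j)}=(\sigma_1,\dots,\sigma_{j-1},\mp4^{-k},0,\dots,0)\ \text{ for }j\le m,\qquad\sigma^{(m+1)}=\sigma.$$

The sign is $-$ at a Max node and $+$ at a Min node. These labels are admissible at height $k-1$. The probability that the type exceeds $j$ is

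$$q_j=2^{-\beta j}\ \text{ for }0\le j<m,\qquad q_m=2^{-(\beta+\kappa)m-1}.$$

Write $\pi_j=q_{j-1}-q_j$ for $1\le j\le m$.

For $j\le m$, the difference $v(\sigma^{(j)})-v(\sigma)$ is unfavorable to the player who moves. Its absolute value lies between $\frac124^{-k}2^{-j}$ and $\frac324^{-k}2^{-j}$. As type $m+1$ has positive probability, induction shows that a node labeled $\sigma$ has value $v(\sigma)$.

To check (1), let $f(x)=\min(1,\max(4^kx,2^{-m}))$.

- If $j$ is the smallest type with gap at most $x$, then $2^{1-j}\le4f(x)$. So $F_z(x)\le q_{j-1}\le(4f(x))^\beta$.
- If $4^kx\ge2^{1-m}$, take the smallest $j\ge1$ with $2^{1-j}\le4^kx$. All types from $j$ on have gap at most $x$, so $F_z(x)\ge q_{j-1}\ge(f(x)/2)^\beta$.
- If $4^kx<2^{1-m}$, then $x<2^{-m}$ and $F_z(x)\ge q_m\ge\frac12x^\kappa(f(x)/2)^\beta$.

Since $f(x)/x$ is nonincreasing, (1) holds with $C=2\cdot8^\beta$.

**Step 2: the cost of information.**
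Consider strategies that make a bounded number of simulations from a node. They may stop early and may randomize; the random seed is part of the transcript. Let $P_\sigma$ be the law of the transcript when the node has label $\sigma$, and let $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The *cost* of a strategy is the sum, over its simulations, of the gap of the last move.

For $1\le i\le m$, define

$$G_0(i)=2^i/48,\qquad G_k(i)=\frac1{144\,q_i}\sum_{j\le i}\pi_jG_{k-1}(j).\tag{11}$$

We claim that, if two labels $\sigma,\sigma'$ of height $k\ge1$ agree on the coordinates below $i$, every strategy satisfies

$$\mathbb E_\sigma[\text{cost}]\ge G_k(i)\,h^2(P_\sigma,P_{\sigma'}).\tag{12}$$

First consider a strategy that uses a single child. Let $Q_\tau$ be the law of its transcript when that child has label $\tau$. Let $c_j$ be its expected cost when the parent has label $\sigma$ and the child has type $j\le m$. If $\tau$ is admissible at height $k-1$ and agrees with $\sigma^{(j)}$ below $j$, then

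$$c_j\ge G_{k-1}(j)\,h^2(Q_{\sigma^{(j)}},Q_\tau).\tag{13}$$

For $k\ge2$, this is the induction hypothesis. For $k=1$, the two Bernoulli means differ by at most $2^{-j}$. Each pull then contributes at most $6\cdot4^{-j}$ to the Kullback–Leibler divergence, which dominates $h^2$, and costs at least $2^{-j}/8$. This gives (13).

Let $H=\max_{l>i}h^2(Q_{\sigma^{(l)}},Q_{\sigma'^{(l)}})$. The types $j\le i$ have the same labels under $\sigma$ and $\sigma'$. By joint convexity of $h^2$,

$$h^2(P_\sigma,P_{\sigma'})\le q_iH.$$

For $j\le i<l$, both $\sigma^{(l)}$ and $\sigma'^{(l)}$ agree with $\sigma^{(j)}$ below $j$. The triangle inequality for $h$ through $Q_{\sigma^{(j)}}$, together with (13), gives $c_j\ge G_{k-1}(j)H/4$. Summing with weights $\pi_j$, every single-child strategy satisfies

$$\mathbb E_\sigma[\text{cost}]\ge36\,G_k(i)\,h^2(P_\sigma,P_{\sigma'}).\tag{14}$$

Now take any strategy. The children are independent under both labels, so $dP_{\sigma'}/dP_\sigma=\prod_\ell\Lambda_\ell$, where $\Lambda_\ell$ is the likelihood ratio of the observations below the $\ell$-th child. Each $\Lambda_\ell$ is a positive $P_\sigma$-martingale, and a simulation changes only the factor of the child that it visits.

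Fix $\ell$. Running the strategy while simulating all other children internally, according to $\sigma$, defines a single-child strategy with likelihood ratio $\Lambda_\ell$. By (14),

$$\mathbb E_\sigma[\text{cost of the simulations through child }\ell]\ge36\,G_k(i)\,\mathbb E_\sigma(\sqrt{\Lambda_\ell}-1)^2.$$

Summing over $\ell$ and applying Lemma 2 of the appendix proves (12).

**Step 3: solving the recursion.**
We show that

$$G_d(m)\ge2^{(a_d-1)m}\,m^{\lambda_d}/K.\tag{15}$$

Since $\pi_m/q_m\ge2^{\kappa m}$, we always have $G_k(m)\ge2^{\kappa m}G_{k-1}(m)/144$. This handles every level with $a_{k-1}>\beta+1$, and proves (15) for $\beta<1$.

For $\beta\ge1$, we have $\pi_j/q_i\ge2^{\beta(i-j)}/K$ for all $j\le i$, with an extra factor $2^{\kappa m}$ when $i=m$. Hence $G_1(i)\ge2^{\beta i}i^{\lambda_1}/K$, with the same extra factor when $i=m$.

If $\kappa>0$, all later levels have $a_{k-1}>\beta+1$, and (15) follows. If $\kappa=0$, then (11) gives

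$$2^{-\beta i}G_k(i)\ge\frac1K\sum_{j\le i}2^{-\beta j}G_{k-1}(j).$$

Each further level thus gains one power of $i$, which proves (15).

**Step 4: small regret reveals the value.**
Let $\epsilon=4\mathcal R_d(N)/N\ge4/\sqrt N$. Choose the largest $m$ such that $\delta=4^{-d}2^{-m-1}\ge\epsilon$. For $N\ge K$, we have $m\ge L(N)/K$ and $\delta<2\epsilon$.

Give the root the label $\sigma=0$ or $\sigma'=(0,\dots,0,4^{-d}/2)$. The two values differ by $\delta$. If $\mathbb E R_N\ge N\delta/8$ on either tree, the theorem holds. Otherwise, on both trees, the average reward $\bar r$ satisfies

$$\mathbb E|\bar r-V|<\frac\delta8+\frac1{2\sqrt N}\le\frac\delta4.$$

These two expected errors sum to at least $\delta(1-\mathrm{TV}(P_\sigma,P_{\sigma'}))$, where TV is the total variation distance. Hence $h\ge\mathrm{TV}>1/2$. By (12) and (15),

$$\mathbb E_\sigma R_N\ge G_d(m)/4\ge\epsilon^{1-a_d}L(N)^{\lambda_d}/K\ge\mathcal R_d(N)/K.\qquad\square$$

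## 4 Trees with random transitions

This section inserts a fixed number of chance levels among the $d$ decision levels. A chance node has at most $M$ children. At each visit, one of them is selected with unknown probabilities, and the algorithm sees which one. The value of the node is the mean value of its children, and chance moves do not count in $R_N$.

With one maximizing player, $\mathbb ER_N=NV-\mathbb E\sum_{t\le N}r_t$. This is the online regret in an episodic Markov decision process with terminal rewards and infinitely many actions in each state.

At a chance node, Search$(z,T)$ passes each simulation to the selected child $y$. Each child runs its own sequence Search$(y,1)$, Search$(y,2),\dots$, paused between its visits. The memory now depends on $M$, but the number of stored quantities is still independent of $N$. At a chance level, set $a_k=a_{k-1}$ and $\lambda_k=\lambda_{k-1}$.

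**Theorem 3: random transitions.** *With the rate $\mathcal R_d(N)$ of the tree without chance levels, PFPU with $c$ large enough has $\mathbb ER_N\le\mathcal R_d(N)(\log\log N)^{O(1)}$, and Theorem 2 still holds. The constants may depend on $M$ and on the total height.*

**Proof:** In the definition of the loss, add to $r_i-\mu_i$ the increments $V(y)-V(z')$ of the chance moves $z'\to y$ in simulation $i$. The bounds $|\sum_ir_i-TV(z)|\le X\le(k+1)T$ and $X\le\Gamma+Z$ remain valid. The induction step at decision nodes is therefore unchanged.

At a chance node, $X$ is at most the sum of two terms. The first is the maximal absolute value of a martingale with $T$ increments bounded by $1$, which is a tame multiple of $\sqrt T$. The second is the sum of the losses of Search$(y,n)$ over the children $y$ and the lengths $n=1,2,\dots,T$. Minkowski's inequality gives (3).

For the lower bound, give each chance node a single child. □

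## 5 Conclusion

The results lead to three recommendations for search in many-armed trees:

- Base the urgency of untried moves on the pooled mean of their parent plus a credit. This replaces the widening schedule and requires no estimate of the reservoirs.
- With doubling reservoirs, expect the power of $N$ of a single bandit at every depth. For $\beta\ge1$, each additional level costs a factor $(\log N)^{1/(\beta+1)}$, which no algorithm avoids.
- With only a lower bound on the proportion of good moves, expect the depth to enter the exponent. Neither memory nor knowledge of $N$ changes this.

These are worst-case statements at fixed depth. The constants grow quickly with $d$, and no experiments are reported. PFPU needs the exponents $\beta$ and $\kappa$, and it discards its statistics whenever a budget doubles. The power of $\log\log N$ between the two bounds is not determined here.

## Appendix

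This appendix proves the two probabilistic lemmas used in Section 3.

**Lemma 1: tame variables.**

*(i) Sums and products of two tame variables are tame, as are fixed positive powers. If $W_1,W_2,\dots$ are uniformly tame and $\delta>0$ is fixed, then $\sup_i i^{-\delta}W_i$ is tame.*

*(ii) Let $\alpha_v\in[0,1]$ be predictable and $Y_v\ge0$ be adapted, for finitely many $v$, with $\mathbb E[Y_v^p\mid\mathcal F_{v-1}]\le p^{Kp}$ for all $p\ge2$. Then $\sum\alpha_vY_v\le K'\sum\alpha_v+W$, with $K'$ constant and $W$ tame.*

*(iii) Let $(\xi_i,A_i)$ be i.i.d., where $\xi_i\in[0,1]$ and $A_i$ is an event of probability $\rho>0$. Let $U$ be the sum of the $\xi_i$ before the first $A_i$ occurs. If $u\ge\max(1,\mathbb E\xi_1/\rho)$, then $\mathbb Ee^{U/(4u)}\le2$, so $U/u$ is tame.*

**Proof:** (i) The first claims follow from the inequalities of Minkowski and Hölder. For $p\ge\max(2,2/\delta)$, the $p$-th moment of the supremum is at most $p^{Kp}\sum_ii^{-2}$. Smaller $p$ follow by monotonicity of the norms.

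(ii) Let $\tilde Y_v=Y_v-\mathbb E[Y_v\mid\mathcal F_{v-1}]$. For $l\ge0$, let $M_l=\sum\alpha_v\tilde Y_v$, the sum being over the predictable set of $v$ with $\alpha_1+\dots+\alpha_v\le2^l$. Over this set, Hölder's inequality gives

$$\mathbb E\Big(\sum\alpha_v^2\tilde Y_v^2\Big)^{p/2}\le2^{l(p/2-1)}\,\mathbb E\sum\alpha_v^2|\tilde Y_v|^p\le2^{lp/2}(2p^K)^p.$$

Burkholder's (1988) inequality states that $\|\sum D_v\|_p\le(p-1)\|(\sum D_v^2)^{1/2}\|_p$ for martingale differences $D_v$ and $p\ge2$. So the variables $2^{-l/2}|M_l|$ are uniformly tame. By (i), $W'=\sup_l2^{-3l/4}|M_l|$ is tame.

Let $A=\sum_v\alpha_v$ and take the least $l\ge0$ with $2^l\ge A$. Then

$$\sum\alpha_vY_v\le2^KA+W'(2A+1)^{3/4}\le(2^K+2)A+1+W'^4.$$

(iii) Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E[e^{\xi_1/(4u)};A_1^c]\le1-\rho/2$. Hence $\mathbb Ee^{U/(4u)}\le\rho\sum_{n\ge0}(1-\rho/2)^n=2$. □

The next lemma is a form of the approximate subadditivity of the Hellinger distance (Jayram (2009); Foster *et al.* (2024)), with the observations grouped by child.

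**Lemma 2: interleaved likelihood ratios.** *Let $\Lambda_\ell(t)$, $0\le t\le n$, be finitely many positive martingales starting at $1$. Suppose that at each step only one of them, chosen predictably, can change. Let $\Lambda=\prod_\ell\Lambda_\ell$. Then*

$$\mathbb E\big(\sqrt{\Lambda(n)}-1\big)^2\le36\sum_\ell\mathbb E\big(\sqrt{\Lambda_\ell(n)}-1\big)^2.$$

**Proof:** Put $Y_\ell=\sqrt{\Lambda_\ell}$, $Y=\sqrt\Lambda$ and $\Sigma=\sum_\ell(1-\mathbb EY_\ell(n))$. The product $\Lambda$ is also a martingale. At any stopping time, therefore, $\mathbb E(Y-1)^2=2(1-\mathbb EY)$, and likewise for each $Y_\ell$. It suffices to show that $1-\mathbb EY(n)\le36\Sigma$.

At step $t+1$, both $Y$ and the active $Y_{\ell_t}$ are multiplied by the same factor. Its conditional mean is $1-\zeta_t$, with $\zeta_t\ge0$.

Let $A$ be the event that, at some time, $Y\ge2$ or some $Y_\ell\le1/2$. Let $\tau$ be the first such time, and $\tau=n$ outside $A$. For $t<\tau$ we have $Y(t)\le4Y_{\ell_t}(t)$, so

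$$1-\mathbb EY(\tau)=\mathbb E\sum_{t<\tau}Y(t)\zeta_t\le4\,\mathbb E\sum_{t<\tau}Y_{\ell_t}(t)\zeta_t=4\sum_\ell\big(1-\mathbb EY_\ell(\tau)\big)\le4\Sigma.$$

On $A$, we have $Y(\tau)\le2(Y(\tau)-1)^2+8\sum_\ell(Y_\ell(\tau)-1)^2$. Thus $\mathbb E[Y(\tau);A]\le16\Sigma+16\Sigma$. Finally,

$$1-\mathbb EY(n)\le1-\mathbb EY(\tau)+\mathbb E[Y(\tau);A]\le36\Sigma.\qquad\square$$
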